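\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumerate,geometry,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\Form}{\mathcal{B}}
\newcommand{\target}{\mathfrak{f}}
\newcommand{\norm}[1]{\|#1\|}

\title{\Large\bfseries Irrelevant inputs can trap gradient descent \\ for shallow ReLU networks on the cube}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When a shallow ReLU network is fitted to an affine function on an interval, every local minimum that improves on the best constant is global.
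We ask whether this remains true if the network receives further independent, uniformly distributed inputs on which the target does not depend.
It does not.
On a cube of large dimension $d$, we construct local minima with loss of order $d^{-2/3}$ that attract gradient descent from an open set of initializations.
They exist for ReLU and every leaky ReLU, at every width above a constant multiple of $d$, and none of their neurons is dead or degenerate.
They survive small perturbations of the target and the input distribution.
We also find non-global local minima for independent inputs drawn from any member of an open and dense set of even log-concave densities.
\end{abstract}


\section{Introduction}

Non-global local minima are a basic obstacle to convergence guarantees for neural network training.
For the rectified linear unit (ReLU) and its leaky variant, the usual constructions rely on a target that is not affine.
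They either keep all neurons in a linear regime; \cite{YunSraJad2019,ChrKow2024}; or use a student network that fails to match the neurons of a teacher; \cite{SafSha2018,ZimGriBalLoh2026}.
An affine target offers neither mechanism.
Two neurons represent it exactly, which makes it the first candidate for a benign loss surface.

For a scalar input that is uniformly distributed on an interval, Cheridito, Jentzen, and Rossmannek confirmed this expectation.
In a non-global local minimum of a shallow ReLU network, all neurons are dead, and the critical points with nonconstant realization and positive loss are saddle points; \cite{CheJenRos2022}.
With a center-stable manifold theorem, they deduced the following for almost all stepsizes and initializations.
If gradient descent converges to a network without degenerate neurons that beats the best constant, then the limit has loss zero; \cite[Proposition 4.8.(i)]{CheJenRos2024}.
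For leaky ReLU with a small parameter, no threshold on the loss is needed at all; \cite[Corollary 5.5]{CheJenRos2024}.

We study the mildest way of passing from this setting to higher dimensions.
Keep the target $\target(x_1)$, but feed the network the vector $(x_1,\dots,x_d)$, uniformly distributed on a cube.
The additional coordinates are independent of $x_1$ and carry no information.
Does gradient descent still reach a global minimum once it beats the best constant, or at least once the loss is small?
Our main result says that it need not.

\begin{theorem}
\label{thm_cube}
Let $\zeta \in [0,1)$ and $\sigma(t) = \max\{t,\zeta t\}$.
Then, there exists $C \in (1,\infty)$ with the following property.
Let $k,d,N \in \N$ satisfy $C \leq k < d$ and $N \geq Ck$,
let $\alpha < \beta$,
let $\target \colon [\alpha,\beta] \to \R$ be affine and nonconstant,
for every $\theta = ((w_j,b_j,v_j)_{j \leq N},c) \in \R^{(d+2)N+1}$ let
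\begin{equation*}
	\Loss(\theta) = \frac{1}{(\beta-\alpha)^d} \int_{[\alpha,\beta]^d} \Big( c + \sum_{j=1}^N v_j \sigma(w_j \cdot x + b_j) - \target(x_1) \Big)^2 dx,
\end{equation*}
and let $\mathcal{V} = [\target'(\alpha)]^2(\beta-\alpha)^2/12$ be the loss of the best constant.
Then, there exist a non-empty open set $U \subseteq \R^{(d+2)N+1}$ and $\gamma_0 > 0$ such that for all $\theta_0 \in U$ and $\gamma \in (0,\gamma_0]$ the iterates $\theta_{n+1} = \theta_n - \gamma \nabla\Loss(\theta_n)$ are well-defined and converge to a local minimum $\theta_\infty$ of $\Loss$ with $\Loss(\theta_\infty) < \mathcal{V}$ and
\begin{equation*}
	C^{-1} k^{-2/3} \, \mathcal{V} \leq \Loss(\theta_\infty) \leq C k^{-2/3} \, \mathcal{V}.
\end{equation*}
Moreover, for every neuron of $\theta_\infty$ it holds that $v_j \neq 0$ and that $w_j \cdot x + b_j$ changes sign on the cube.
\end{theorem}

The global minimum of $\Loss$ is zero because $\sigma(t)-\sigma(-t) = (1+\zeta)t$.
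Hence, both convergence results quoted above fail on cubes of large dimension.
Since $k$ is arbitrary, they cannot be repaired by a smaller threshold that is independent of $d$ and $N$.
Since $N$ is not bounded from above, overparametrization does not repair them either.

Let us describe why a network may hold on to useless inputs.
Write $s = x_1$ and let $y$ be an irrelevant input.
A neuron $\sigma(b + \omega s + y)$ with small $\omega$ is almost affine in $s$ after averaging over $y$.
In control theory, this effect is known as dithering; \cite{ZamShn1976}.
A network with $M$ such neurons of both signs can perform the averaging itself.
It then pays for a noise of variance about $1/(M\omega^2)$ and for a cubic distortion of squared size about $\omega^4$.
These balance at a loss of order $M^{-2/3}$.
The difficulty is that the neurons gain from raising their biases until their kinks leave the cube.
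To prevent this, we place neurons $\sigma(b + \omega s \pm y_i \pm y_j)$ on the edges of a graph and exploit a coincidence of the uniform distribution on $[-1,1]$.
After symmetrization, their average effect on $y_i$ is a parabola both for $b=0$ and for $b=1$.
Two families with these biases and opposite outer weights therefore cancel each other on every vertex, and neither can move without spoiling the cancellation.

Although this construction is tailored to the cube, its conclusion is typical for independent inputs.
We equip the set of even log-concave probability densities on $\R$ with the quadratic Wasserstein distance $W_2$.

\begin{theorem}
\label{thm_generic}
Let $\zeta \in [0,1)$ and $\sigma(t) = \max\{t,\zeta t\}$.
Then, there exists an open and dense set $\mathcal{O}$ of even log-concave densities, which contains the uniform ones, with the following property.
For every $q \in \mathcal{O}$ there exist $d,n \in \N$ such that for all $N \geq n$ the function
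\begin{equation*}
	\R^{(d+2)N+1} \ni \theta \mapsto \int_{\R^d} \Big( c + \sum_{j=1}^N v_j \sigma(w_j \cdot x + b_j) - x_1 \Big)^2 q(x_1) \cdots q(x_d) \, dx
\end{equation*}
has a non-global local minimum at which, for every $j$, it holds that $v_j \neq 0$ and that $w_j \cdot x + b_j$ takes both signs with positive probability.
\end{theorem}

Several recent works are close to ours.
For a linear target, Gaussian inputs, and two bias-free ReLU neurons with outer weights of opposite signs, all stationary points are global minima or saddle points; \cite{TinXieSol2026}.
For the cubic activation, an affine target admits non-global local minima already on an interval; \cite{IbrMukSal2026}.
Non-global local minima of ReLU networks that persist under overparametrization have been found for a teacher with three neurons and Gaussian inputs in \cite{ZimGriBalLoh2026} and for a polynomial target on a box in \cite{LocalAttraction2026}.
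Like these works, we use a curvature condition under which a local minimum survives the splitting of neurons.
This idea goes back to \cite{FukAma2000}; see also \cite{LiuWuWang2019}.
What is new here is that the condition can be met when the target is affine and the inputs are independent and uniform.
In that case, the residual that holds the neurons in place has to be produced by the neurons themselves.

We point out three limitations.
The dimension required by our proof is very large, and we do not know what happens on the square.
We give no lower bound on the size of $U$.
Finally, our loss values lie above the width-dependent threshold of order $N^{-4}$ in \cite[Theorem 1.2]{CheJenRos2024}, so we make no claim about that threshold.

\subsection{Structure}

Section \ref{sec_trap} introduces a class of networks that we call traps and states a stability theorem for them.
Some consequences are collected in Section \ref{sec_applications}.
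In Section \ref{sec_cube}, we construct traps on the cube and obtain Theorem \ref{thm_cube}.
Section \ref{sec_generic} treats other distributions and yields Theorem \ref{thm_generic}.
The stability theorem is proved in Section \ref{sec_proof}.

\subsection{Notation}

We fix $\zeta \in [0,1)$ and set $\kappa = 1-\zeta \in (0,1]$, so that $\sigma(t) = t + \kappa(-t)_+$ with $t_+ = \max\{t,0\}$.
For $x \in \R^d$ and $u = (w,b) \in \R^{d+1}$, we write $\hat{x} = (x,1)$ and $\sigma_u(x) = \sigma(u \cdot \hat{x})$.
A network $\theta = ((u_j,v_j)_{j \leq N},c)$ has the realization $\NN_\theta = c + \sum_j v_j \sigma_{u_j}$.
Given a probability measure $\mu$ on $\R^d$ with finite second moments and an affine target $\target \colon \R^d \to \R$, we set
\begin{equation*}
	r_\theta = \NN_\theta - \target, \qquad \Loss(\theta) = \E[r_\theta^2], \qquad R_\theta(u) = \E[r_\theta \sigma_u],
\end{equation*}
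where $\E$ is the integral with respect to $\mu$.
The Euclidean norm is $\norm{\cdot}$, and the norm of $L^2(\mu)$ is $\norm{\cdot}_\mu$.
Extending the terminology of \cite{CheJenRos2022}, we call a neuron \emph{flat} if $v_j = 0$.
We call it, or its vector $u_j$, \emph{type-2-active} if $u_j \cdot \hat{x}$ takes both signs with positive probability.


\section{A stability theorem}
\label{sec_trap}

The function $R_\theta$ describes how the loss reacts to a single neuron of small outer weight.
We will certify local minimality through $R_\theta$ alone, without computing the Hessian of $\Loss$.

\begin{assumption}
\label{asmp}
The measure $\mu$ has a density $p$ that is continuous and positive on a compact cube and vanishes outside of it.
\end{assumption}

\begin{lemma}
\label{lem_regularity}
Let Assumption \ref{asmp} hold.
Then, $R_\theta$ is $C^2$ on the open set of type-2-active vectors $u = (w,b)$ with
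\begin{equation}
\label{eq_hessian}
	\nabla R_\theta(u) = \E[\sigma'(u \cdot \hat{x}) \, r_\theta \, \hat{x}], \qquad
	z^T \nabla^2 R_\theta(u) z = \frac{\kappa}{\norm{w}} \int_{\{u \cdot \hat{x} = 0\}} (z \cdot \hat{x})^2 \, r_\theta \, p \, dS,
\end{equation}
where $dS$ is the surface measure.
Moreover, $\Loss$ is $C^2$ on the open set of networks all of whose neurons are type-2-active.
\end{lemma}

\begin{definition}
\label{def_trap}
Let Assumption \ref{asmp} hold.
A network $\theta$ is a \emph{trap} if
\begin{enumerate}[(i)]\itemsep=0em
\item its neurons are non-flat and type-2-active, and their hyperplanes $\{u_j \cdot \hat{x} = 0\}$ are distinct,
\item $\E[r_\theta] = 0$ and $\nabla R_\theta(u_j) = 0$ for all $j$, and
\item for all $j$, the matrix $v_j \nabla^2 R_\theta(u_j)$ is positive definite on a linear complement of $\R u_j$.
\end{enumerate}
\end{definition}

By \eqref{eq_hessian}, the vector $u_j$ lies in the kernel of $\nabla^2 R_\theta(u_j)$, so the choice of the complement is immaterial.
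Traps are mapped to traps if the input is rescaled and translated, or if the same invertible affine map is applied to the target and the output.
Since $R_\theta$ is positively homogeneous, a trap satisfies $R_\theta(u_j) = u_j \cdot \nabla R_\theta(u_j) = 0$ and, hence, $\E[r_\theta \NN_\theta] = 0$.
Furthermore, the functions $1,\sigma_{u_1},\sigma_{u_2},\dots$ are linearly independent on the cube because their kinks are distinct.
In particular, $\NN_\theta$ is not affine, and
\begin{equation}
\label{eq_trap_loss}
	0 < \Loss(\theta) = -\E[r_\theta \target] = \operatorname{Var}(\target) - \operatorname{Var}(\NN_\theta) < \operatorname{Var}(\target).
\end{equation}

\begin{theorem}[Stability of traps]
\label{thm_trap}
Let Assumption \ref{asmp} hold and let $\theta$ be a trap with $n$ neurons.
\begin{enumerate}[\rm (i)]\itemsep=0em
\item For every $N \geq n$ there exist a non-empty open set $U \subseteq \R^{(d+2)N+1}$ and $\gamma_0 > 0$ such that gradient descent with initial value in $U$ and stepsize in $(0,\gamma_0]$ converges to a local minimum with realization $\NN_\theta$.
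\item For every $\epsilon > 0$ there exists $\delta > 0$ with the following property.
Let $W_2(\mu,\tilde{\mu}) \leq \delta$, let $\tilde{\target}$ be affine with coefficients within $\delta$ of those of $\target$, and let $N \geq n$.
Then, the loss $\tilde{\Loss}$ associated with $\tilde{\mu}$, $\tilde{\target}$, and $N$ neurons has a local minimum whose value is within $\epsilon$ of $\Loss(\theta)$.
\end{enumerate}
In both cases, all neurons of the local minimum are non-flat and type-2-active.
\end{theorem}

The proofs of Lemma \ref{lem_regularity} and Theorem \ref{thm_trap} are postponed to Section \ref{sec_proof}.
To solve the equations in Definition \ref{def_trap}.(ii), we will use the following standard fact twice.

\begin{lemma}
\label{lem_zero}
Let $\Phi$ be a $C^1$-map from a neighborhood of $a^* \in \R^m$ to $\R^m$ such that $\Phi(a^*) = 0$ and $\Phi'(a^*)$ is invertible.
Then, for every sufficiently small closed ball $B$ around $a^*$, each continuous map $\tilde{\Phi} \colon B \to \R^m$ that is uniformly close enough to $\Phi$ has a zero.
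\end{lemma}

\begin{proof}
The map $a \mapsto a - \Phi'(a^*)^{-1}\tilde{\Phi}(a)$ sends $B$ into itself, so Brouwer's theorem provides a fixed point.
\end{proof}


\section{Applications}
\label{sec_applications}

We record what a trap on the cube, as constructed in the next section, implies beyond Theorem \ref{thm_cube}.

\subsection{Weakly relevant inputs and empirical risks}

By Theorem \ref{thm_trap}.(ii), non-global local minima exist for an open set of affine targets.
This set contains targets that depend on every coordinate, so exact irrelevance is not needed.
The same statement applies to the empirical measure of an independent sample, which converges to $\mu$ in $W_2$ almost surely.
Thus, almost surely for all large sample sizes, the empirical risk has a local minimum with value close to $\Loss(\theta)$, simultaneously at all widths $N \geq n$.

\subsection{Deep networks}

Take the hidden layer of a local minimum from Theorem \ref{thm_cube} as the first hidden layer of a deeper network.
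In each later hidden layer, let one neuron carry the realization plus a large constant, and give all other neurons zero weights and bias one.
Subtract the constant in the output.
All later pre-activations are then positive on the cube.
Hence, every nearby deep network has the same realization as a nearby shallow one, and we obtain a local minimum with the same loss.


\section{Traps on the cube}
\label{sec_cube}

In this section, $\mu$ is the uniform distribution on $[-1,1]^d$, and we write $x = (s,y_1,\dots,y_{d-1})$.
The target is $\target(x) = Fs$, where the slope $F \neq 0$ is chosen together with the network and rescaled at the end.
Our building block consists of four neurons.
For $t \in [0,2]$ and $y,z \in [-1,1]$, let
\begin{equation*}
	\phi(t,y,z) = \frac{1}{4} \sum_{\pm,\pm} \sigma(t \pm y \pm z) = G(t) + h(t,y) + h(t,z) + g(t,y,z).
\end{equation*}
The right-hand side is the Hoeffding decomposition; \cite{Hoeffding1948}.
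That is, $h$ has mean zero in $y$, and $g$ has mean zero in each of $y$ and $z$ separately.
All these functions are bounded, Lipschitz continuous, and even in $y$ and in $z$, and $g$ is symmetric in $(y,z)$.
Integration yields
\begin{equation*}
	G(t) = t + \frac{\kappa}{24}(2-t)^3, \qquad
	h(t,y) \equiv \frac{\kappa}{8}\big[ (1-t+y)_+^2 + (1-t-y)_+^2 \big],
\end{equation*}
where $\equiv$ denotes equality up to terms that do not depend on $y$.
In particular,
\begin{align}
	h(t,y) &\equiv \tfrac{\kappa}{8}\big[ 2y^2 - (|y|-1+t)_+^2 \big] \qquad \text{for } t \in [0,1], \label{eq_h0} \\
	h(t,y) &\equiv \tfrac{\kappa}{8}\big[ y^2 - 2(t-1)|y| \big] + O(|t-1|^2), \qquad
	\partial_t h(t,y) \equiv -\tfrac{\kappa}{4}|y| + O(|t-1|). \label{eq_h1}
\end{align}
So, $h(0,\cdot) = 2h(1,\cdot)$, which is the coincidence mentioned in the introduction.
The function $\phi(0,y,z) = \frac{\kappa}{2}\max\{|y|,|z|\}$ is not a sum of a function of $y$ and a function of $z$.
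Therefore,
\begin{equation*}
	D = \E[g(0,y,z)^2] > 0.
\end{equation*}

\subsection{The network}

Let $\Delta \in \N$ be even and let $\Delta^6 \leq k < d$.
Arrange $1,\dots,k$ on a cycle.
Let $E_0$ be the set of pairs $\{i,j\}$ with cyclic distance in $(0,\Delta/2]$, and let $E_1$ be the set of those with cyclic distance in $(\Delta/2,(\Delta+\Delta^2)/2]$.
These are disjoint regular graphs of degrees $\Delta$ and $\Delta^2$.
We set $M = \#E_0 = k\Delta/2$ and consider the network with realization
\begin{equation}
\label{eq_network}
	c + \sum_{\tau \in \{0,1\}} v_\tau \sum_{\{i,j\} \in E_\tau} \phi(t_\tau,y_i,y_j), \qquad t_\tau = t_\tau(s) = b_\tau + \xi_\tau \omega s,
\end{equation}
where $v_0 = \xi_0 = -1$ and $v_1 = A/\Delta$.
It has $2k(\Delta+\Delta^2)$ neurons.
Its residual is
\begin{equation}
\label{eq_residual}
	r = \bar{r}(s) + \sum_{i=1}^k \lambda(s,y_i) + \sum_{\tau} v_\tau \sum_{\{i,j\} \in E_\tau} g(t_\tau,y_i,y_j)
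\end{equation}
with
\begin{equation*}
	\bar{r}(s) = c - Fs + M[A\,G(t_1) - G(t_0)], \qquad \lambda(s,y) = \Delta[A\,h(t_1,y) - h(t_0,y)].
\end{equation*}
Note that $r$ is even in each $y_l$.

The parameters live on different scales.
We express them through a vector $a = (a_1,a_2,a_3,m_1,m_2,\nu)$, chosen such that the criticality equations become linear in $a$ as $\Delta \to \infty$.
Let $\eta = 2D/(4-\kappa) > 0$ and
\begin{equation}
\label{eq_astar}
	a^* = \eta \Big( -1, \ \frac{1}{2}, \ -\frac{8-2\kappa}{\kappa}, \ -\frac{5}{8}, \ \frac{32-5\kappa}{12\kappa}, \ \frac{28}{\kappa} \Big).
\end{equation}
The vector $a$ ranges over a fixed closed ball around $a^*$ on which $a_3 < 0 < \nu$.
For the rest of this section, $O$ and $o$ refer to $\Delta \to \infty$ and are uniform in $a$, in $d > k \geq \Delta^6$, and in the inputs.
First, set
\begin{equation*}
	b_0 = (\nu/\Delta)^{1/4}, \qquad \omega = \big( -350\,a_3/(\kappa M) \big)^{1/6}.
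\end{equation*}
Then, $\Delta\omega = O(\Delta^{-1/6})$ and, thus, $\omega = o(b_0^4)$.
Next, let $p_0,p_1,p_2$ be the unique numbers for which the function
\begin{equation*}
	\lambda_0(y) = \frac{\kappa\Delta}{8}(|y|-1+b_0)_+^2 + p_0 + p_1|y| + p_2y^2
\end{equation*}
satisfies $\int_0^1 (1,y,y^2)\lambda_0(y)\,dy = (0,m_1,m_2)$.
The first summand has integral $O(\Delta b_0^3) = O(1/b_0)$, so $p_0,p_1,p_2 = O(1/b_0)$.
Set
\begin{equation*}
	A = 2 + \frac{8p_2}{\kappa\Delta} = 2 + O(b_0^3), \qquad b_1 = 1 - \frac{4p_1}{\kappa\Delta A} = 1 + O(b_0^3),
\end{equation*}
and define $\xi_1 > 0$ by
\begin{equation}
\label{eq_xi}
	\tfrac{2}{45} M\omega^4 \big[ A\xi_1^2 G''(b_1) - G''(b_0) \big] = a_2.
\end{equation}
Since $M\omega^4 \to \infty$ and $G''(0) = 2G''(1) > 0$, this is possible for large $\Delta$, and $\xi_1 = 1+o(1)$.
Consequently,
\begin{equation}
\label{eq_t}
	t_0 = b_0(1+o(1)), \qquad t_1 = 1 + O(b_0^3),
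\end{equation}
so both lie in $(0,2)$.
Lastly, choose $c$ and $F$ such that $\E[\bar{r}] = 0$ and $\omega\E[\bar{r}s] = a_1$.
All parameters depend continuously on $a$.

\begin{lemma}
\label{lem_moments}
The following hold.
\begin{enumerate}[\rm (i)]\itemsep=0em
\item $\omega^2\E[\bar{r}s^2] = a_2$, $\omega^3\E[\bar{r}s^3] = a_3 + o(1)$, and $F = M\omega(3-\frac{3\kappa}{4}+o(1))$.
\item $\lambda(s,y) = \lambda_0(y) + o(1)$. In particular, $\int_0^1 |\lambda(s,y)|\,dy = O(1/b_0)$.
\item For $e \in \{0,1,2\}$, we have $\int_{1-t_0}^1 (y-1+t_0)^e \lambda(s,y)\,dy = \frac{\kappa\nu}{8(e+3)}\, b_0^{e-1}(1+o(1))$.
\end{enumerate}
\end{lemma}

\begin{proof}
The function $\bar{r}$ is a cubic polynomial with mean zero.
Its coefficients of $s^2$ and $s^3$ are
\begin{equation*}
	\rho_2 = \tfrac{1}{2}M\omega^2[A\xi_1^2G''(b_1) - G''(b_0)], \qquad \rho_3 = -\tfrac{\kappa}{24}M\omega^3(A\xi_1^3+1).
\end{equation*}
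We have $\E[\bar{r}s^2] = \frac{4}{45}\rho_2$ and $\E[\bar{r}s^3] = \frac{3}{5}\E[\bar{r}s] + \frac{4}{175}\rho_3$.
The first two claims now follow from \eqref{eq_xi}, the definition of $\omega$, and $A\xi_1^3+1 \to 3$.
Since $1/\omega = o(M\omega)$, the equation $\omega\E[\bar{r}s] = a_1$ gives $F = M\omega(2G'(1)+G'(0)+o(1))$, which completes (i).

Lipschitz continuity of $h$ yields $\lambda(s,y) - \lambda(0,y) = O(\Delta\omega) = o(1)$.
By \eqref{eq_h0}, \eqref{eq_h1}, and the choice of $A$ and $b_1$, we have $\lambda(0,y) \equiv \lambda_0(y) + O(\Delta b_0^6)$, and $\Delta b_0^6 = o(1)$.
As $\lambda(0,\cdot)$ and $\lambda_0$ both have mean zero, this proves (ii).

In (iii), the first summand of $\lambda_0$ contributes $\frac{\kappa\Delta}{8(e+3)}b_0^{e+3}(1+o(1))$ by \eqref{eq_t}.
The rest of $\lambda$ is $O(1/b_0)$ and contributes $O(b_0^e)$.
\end{proof}

\subsection{Criticality}

Let $R(u) = \E[r\sigma_u]$.
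Because $r$ is even in each $y_l$, the four neurons on an edge $\{i,j\} \in E_\tau$ are equivalent as far as Definition \ref{def_trap} is concerned.
We work with the one whose pre-activation is $t_\tau - y_i - y_j$.

\begin{lemma}
\label{lem_critical}
For all large $\Delta$, there exists $a = a^* + o(1)$ such that the network \eqref{eq_network} satisfies Definition \ref{def_trap}.(ii).
\end{lemma}

\begin{proof}
We have $\E[r] = \E[\bar{r}] = 0$.
For $\{i,j\} \in E_\tau$ and $(b,\xi)$ near $(b_\tau,\xi_\tau)$, let
\begin{equation*}
	R_\tau(b,\xi) = \E[r\,\sigma(b+\xi\omega s-y_i-y_j)] = \E[r\,\phi(b+\xi\omega s,y_i,y_j)].
\end{equation*}
It follows from \eqref{eq_residual} that
\begin{equation}
\label{eq_conditional}
	\E[r \mid s,y_i,y_j] = \bar{r}(s) + \lambda(s,y_i) + \lambda(s,y_j) + v_\tau g(t_\tau,y_i,y_j).
\end{equation}
Hence, $R_\tau$ does not depend on the edge.
We claim that it suffices to solve the six equations
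\begin{equation}
\label{eq_six}
	R_\tau = \partial_b R_\tau = \partial_\xi R_\tau = 0 \quad \text{at } (b_\tau,\xi_\tau), \qquad \tau \in \{0,1\}.
\end{equation}
Indeed, the components of $\nabla R(u)$ for the bias and for $s$ then vanish.
Those for $y_l$ with $l \notin \{i,j\}$ vanish by evenness.
Those for $y_i$ and $y_j$ agree since \eqref{eq_conditional} is symmetric, so they vanish as well because $u \cdot \nabla R(u) = R(u) = 0$.

By orthogonality, $R_\tau(b,\xi) = \Psi(b,\xi) + \E[Q_\tau(s,b+\xi\omega s)]$, where
\begin{align}
	\Psi(b,\xi) &= \E[\bar{r}\,G(b+\xi\omega s)] = a_1\xi G'(b) + \tfrac{1}{2}a_2\xi^2G''(b) - \tfrac{\kappa}{24}(a_3+o(1))\xi^3, \label{eq_Psi} \\
	Q_\tau(s,t) &= 2\int_0^1 \lambda(s,y)h(t,y)\,dy + v_\tau \E_{y,z}[g(t_\tau,y,z)\phi(t,y,z)]. \notag
\end{align}
The $o(1)$ in \eqref{eq_Psi} does not depend on $(b,\xi)$.
We evaluate $Q_\tau$ and $\partial_t Q_\tau$ at $t = t_\tau$.
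For $\tau = 1$, we combine \eqref{eq_h1}, \eqref{eq_t}, Lemma \ref{lem_moments}.(ii), and $v_1 = o(1)$ to find
\begin{equation*}
	Q_1 = \tfrac{\kappa}{4}m_2 + o(1), \qquad \partial_t Q_1 = -\tfrac{\kappa}{2}m_1 + o(1).
\end{equation*}
For $\tau = 0$, observe that $\partial_t\phi(t,y,z)$ converges boundedly and almost everywhere to the constant $(1+\zeta)/2$ as $t \downarrow 0$.
Thus, $\E_{y,z}[g\,\partial_t\phi] \to 0$, while $\E_{y,z}[g\phi] \to D$.
With \eqref{eq_h0} and Lemma \ref{lem_moments}.(iii) for $e = 2$ and $e = 1$, we obtain
\begin{equation*}
	Q_0 = \tfrac{\kappa}{2}m_2 - D + o(1), \qquad \partial_t Q_0 = -\tfrac{\kappa^2}{64}\nu + o(1).
\end{equation*}
The contribution of $Q_\tau$ to $\partial_\xi R_\tau$ carries a factor $\omega$ and is $o(1)$.
Since $(b_1,\xi_1) \to (1,1)$ and $(b_0,\xi_0) \to (0,-1)$, the six functions in \eqref{eq_six} converge uniformly to the left-hand sides of
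\begin{align*}
	(1-\tfrac{\kappa}{8})a_1 + \tfrac{\kappa}{8}a_2 - \tfrac{\kappa}{24}a_3 + \tfrac{\kappa}{4}m_2 &= 0, &
	-(1-\tfrac{\kappa}{2})a_1 + \tfrac{\kappa}{4}a_2 + \tfrac{\kappa}{24}a_3 + \tfrac{\kappa}{2}m_2 - D &= 0, \\
	\tfrac{\kappa}{4}a_1 - \tfrac{\kappa}{8}a_2 - \tfrac{\kappa}{2}m_1 &= 0, &
	-\tfrac{\kappa}{2}a_1 - \tfrac{\kappa}{8}a_2 - \tfrac{\kappa^2}{64}\nu &= 0, \\
	(1-\tfrac{\kappa}{8})a_1 + \tfrac{\kappa}{4}a_2 - \tfrac{\kappa}{8}a_3 &= 0, &
	(1-\tfrac{\kappa}{2})a_1 - \tfrac{\kappa}{2}a_2 - \tfrac{\kappa}{8}a_3 &= 0.
\end{align*}
Here, the left column belongs to $\tau=1$ and the right one to $\tau=0$.
The last row gives $a_2 = -a_1/2$ and $\kappa a_3 = (8-2\kappa)a_1$.
The middle row and the top left equation then give $m_1 = 5a_1/8$, $\kappa\nu = -28a_1$, and $12\kappa m_2 = -(32-5\kappa)a_1$.
The remaining equation becomes $-(2-\kappa/2)a_1 = D$.
So, this linear system has the unique solution $a^*$, and Lemma \ref{lem_zero} finishes the proof.
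\end{proof}

\subsection{Curvature}

It remains to check that no single neuron gains from moving in any direction.
This includes turning towards inputs that the neuron does not use.

\begin{lemma}
\label{lem_curvature}
For all large $\Delta$, the network from Lemma \ref{lem_critical} is a trap.
\end{lemma}

\begin{proof}
Definition \ref{def_trap}.(i) holds because $b_0,b_1 \in (0,2)$ and $E_0 \cap E_1 = \emptyset$.
To verify (iii), fix $\{i,j\} \in E_\tau$ and abbreviate $t = t_\tau(s)$.
Identifying vectors in $\R^{d+1}$ with affine functions $\ell$, the quadratic form in \eqref{eq_hessian} reads
\begin{equation*}
	\Form_\tau(\ell) = \frac{\kappa}{4}\,\E_s \int_{t-1}^1 \E[r\ell^2 \mid s,\, y_i = y,\, y_j = t-y]\,dy.
\end{equation*}
The functions $1$, $\omega s$, $y_i-y_j$, and $y_l$ for $l \notin \{i,j\}$ span a complement of the pre-activation.
By evenness in $y_l$ and the symmetry of \eqref{eq_conditional}, the only off-diagonal entry of $\Form_\tau$ in this basis is the one between $1$ and $\omega s$.
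As $v_1 > 0 > v_0$, we need every block of $\Form_1$ to be positive definite and every block of $\Form_0$ to be negative definite.
Set $\Lambda = \kappa^2\nu/(48b_0)$, so that $\Lambda \to \infty$ and $\omega\Lambda \to 0$.

\emph{The block of $1$ and $\omega s$.}
Since $G''(t) = \frac{\kappa}{4}(2-t)$, it follows from \eqref{eq_conditional} that this block is
\begin{equation*}
	\nabla^2\Psi(b_\tau,\xi_\tau) + \E\left[ S_\tau(s) \begin{pmatrix} 1 & \omega s \\ \omega s & \omega^2s^2 \end{pmatrix} \right], \qquad
	S_\tau(s) = \frac{\kappa}{2}\int_{t-1}^1 \lambda(s,y)\,dy + O(|v_\tau|).
\end{equation*}
Recall that $\lambda(s,\cdot)$ is even with integral zero over $[0,1]$ and that it is $O(1/b_0)$ near the origin.
Thus, \eqref{eq_t} gives $S_1 = o(1)$, and Lemma \ref{lem_moments}.(iii) with $e=0$ gives
\begin{equation*}
	S_0 = -\frac{\kappa}{2}\int_{1-t}^1 \lambda(s,y)\,dy + O(1) = -\Lambda(1+o(1)).
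\end{equation*}
Inserting \eqref{eq_astar} into \eqref{eq_Psi}, the blocks for $\tau = 1$ and $\tau = 0$ are, respectively,
\begin{equation*}
	\eta\begin{pmatrix} \kappa/4 & -3\kappa/8 \\ -3\kappa/8 & 2-3\kappa/8 \end{pmatrix} + o(1), \qquad
	\begin{pmatrix} -\Lambda(1+o(1)) & O(1) \\ O(1) & -\eta(2-3\kappa/4)+o(1) \end{pmatrix}.
\end{equation*}
The limit of the first matrix has a positive diagonal and determinant $\eta^2\kappa(32-15\kappa)/64 > 0$.
The second matrix is negative definite for large $\Delta$.

\emph{The entry of $y_i-y_j$.}
We have $\frac{\kappa}{4}\int_{t-1}^1 (2y-t)^2dy = \frac{\kappa}{12}(2-t)^3 = 2(G(t)-t)$.
Therefore,
\begin{equation*}
	\Form_\tau(y_i-y_j) = 2\big[\Psi(b_\tau,\xi_\tau) - a_1\xi_\tau\big] + \frac{\kappa}{2}\,\E_s\int_{t-1}^1 (2y-t)^2\lambda(s,y)\,dy + O(|v_\tau|).
\end{equation*}
For $\tau=1$, the equation $R_1 = 0$ says that $\Psi(b_1,\xi_1) = -\kappa m_2/4 + o(1)$, and the integral equals $4(m_2-m_1)+o(1)$.
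The entry is thus $2\eta + \frac{3}{2}\kappa m_2 - 2\kappa m_1 + o(1)$, which is positive because $m_2 > 0 > m_1$ at $a^*$.
For $\tau=0$, we write the integral as the difference of the integrals over $[-1,1]$ and $[-1,t-1]$.
The former equals $8m_2+o(1)$.
In the latter, $(2y-t)^2 = 4+O(b_0)$.
By Lemma \ref{lem_moments}.(ii) and (iii), the entry is $-4\Lambda(1+o(1))$.

\emph{The entries of $y_l$.}
If $l > k$, then $r$ does not depend on $y_l$, and $\Form_\tau(y_l) = \frac{1}{3}\Form_\tau(1)$ has the required sign.
If $l \leq k$, then \eqref{eq_residual} gives
\begin{equation*}
	\E[ry_l^2 \mid s,y_i,y_j] = \tfrac{1}{3}\E[r \mid s,y_i,y_j] + m_2 + o(1) + \psi_i(s,y_i) + \psi_j(s,y_j).
\end{equation*}
Here, $\psi_i(s,y) = v_{\tau'}\E_z[g(t_{\tau'},y,z)z^2]$ if $\{i,l\} \in E_{\tau'}$, and $\psi_i = 0$ if $\{i,l\}$ is not an edge; likewise for $\psi_j$.
These functions are uniformly bounded, so $\Form_0(y_l) = \frac{1}{3}\Form_0(1) + O(1) < 0$.
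They are also even in $y$ with mean zero, so their integrals over $[t_1-1,1]$ are $o(1)$.
Hence, $\Form_1(y_l) = \frac{1}{3}\Form_1(1) + \frac{\kappa}{4}m_2 + o(1) > 0$.
\end{proof}

\subsection{Convergence to non-global local minima}

\begin{proof}[Proof of Theorem \ref{thm_cube}]
By \eqref{eq_trap_loss} and Lemma \ref{lem_moments}.(i), the trap $\theta$ from Lemma \ref{lem_curvature} satisfies
\begin{equation*}
	\frac{\Loss(\theta)}{\operatorname{Var}(\target)} = \frac{-Fa_1/\omega}{F^2/3} = \frac{\eta+o(1)}{(1-\kappa/4)M\omega^2}.
\end{equation*}
By the definition of $\omega$, this lies between two positive multiples of $M^{-2/3}$ for large $\Delta$.
All estimates were uniform in $k$ and $d$.
We may therefore fix one $\Delta$, depending only on $\zeta$, such that for all $d > k \geq \Delta^6$ there is a trap with $2k(\Delta+\Delta^2)$ neurons and relative loss of order $k^{-2/3}$.
Affine changes of the input and the output turn it into a trap for the cube $[\alpha,\beta]^d$ and the given target, with the same relative loss.
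Now apply Theorem \ref{thm_trap}.(i) and \eqref{eq_trap_loss}.
\end{proof}


\section{Traps for generic log-concave inputs}
\label{sec_generic}

If we may perturb the distribution, then the graph is not needed: a small bend in the density holds the biases in place.
Let $q$ be an even density that is continuous and positive on $[-T,T]$ and vanishes elsewhere, and let $y$ have density $q$.
In this section, we set for $t \in (0,T)$
\begin{equation*}
	\phi(t,y) = \tfrac{1}{2}[\sigma(t+y)+\sigma(t-y)] = t + \tfrac{\kappa}{2}(|y|-t)_+, \qquad G = \E_y[\phi], \qquad g = \phi-G, \qquad D = \E_y[g^2].
\end{equation*}
Then, $|g| \leq T$, $G' \geq 1/2$, $G'' = \kappa q$, $D > 0$, and $D'(t) = -\frac{\kappa^2}{2}\E[(|y|-t)_+]\,\mathbb{P}(|y| \leq t) < 0$.
Where $q$ is smooth with $q' < 0$, define
\begin{equation*}
	H = \frac{3G''}{G'} - \frac{D'}{D} > 0, \qquad Z = \frac{q''}{q'} - H.
\end{equation*}

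\begin{proposition}
\label{prop_dense}
For a dense set of even log-concave densities $q$, there exists $d \in \N$ such that the density $q(x_1)\cdots q(x_d)$ satisfies Assumption \ref{asmp} and admits a trap for the target $x_1$.
\end{proposition}

\begin{proof}
\emph{Step 1: The density.}
By truncation and interpolation, it suffices to approximate a density that equals $e^{-V}$ on some $[-T,T]$ and vanishes elsewhere, where $V$ is even, convex, piecewise affine, and nonconstant.
Take $\bar{b} \in (0,T)$ near which $V$ is affine with slope $m > 0$, and let $\bar{H}$ be the value of $H$ at $\bar{b}$ for this density.
Let $\chi \in C^\infty(\R,\R)$ vanish on $(-\infty,-1]$ and be such that $\chi'' \geq 0$ is supported in $[-1,1]$, $\chi''(0) = m(m+\bar{H})$, and $\chi'''(0) = 1$.
Let $q$ be the density proportional to $e^{-V_\epsilon}$ on $[-T,T]$, where
\begin{equation*}
	V_\epsilon(y) = V(y) + \epsilon^2\chi\big((|y|-\bar{b})/\epsilon\big).
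\end{equation*}
It is even and log-concave, and it converges uniformly to $e^{-V}$ as $\epsilon \to 0$.
From now on, $G$, $D$, $H$, and $Z$ refer to $q$.
At $\bar{b}+\epsilon z$ with $|z| \leq 1$, we have $V_\epsilon' = m+O(\epsilon)$, $V_\epsilon'' = \chi''(z)$, and $V_\epsilon''' = \chi'''(z)/\epsilon$.
Since $q''/q' = V_\epsilon''/V_\epsilon' - V_\epsilon'$, the function $Z(\bar{b}+\epsilon z)$ converges uniformly to $(\chi''(z)-\chi''(0))/m$, which changes sign at $z=0$.
So, $Z$ has a zero $b^* = \bar{b}+o(\epsilon)$.
As $\epsilon \to 0$, the values of $q,q',q'',D,1/D,1/q'$, and $H'$ at $b^*$ remain bounded, whereas
\begin{equation}
\label{eq_sharp}
	\frac{q'''(b^*)}{q'(b^*)} \to \infty \qquad \text{and, hence,} \qquad Z'(b^*) \to \infty.
\end{equation}

\emph{Step 2: Criticality.}
Fix a small $\epsilon$, let $d = 2k+1$, and write $x = (s,y_1,\dots,y_{2k})$.
Consider the target $Fs$ and the network with $4k$ neurons and realization $\sum_{i=1}^{2k}(-1)^i\phi(b+(-1)^i\omega s,y_i)$.
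Its residual is
\begin{equation*}
	r = \bar{r}(s) + \sum_{i=1}^{2k}(-1)^i g(b+(-1)^i\omega s,y_i), \qquad \bar{r}(s) = k[G(b+\omega s)-G(b-\omega s)] - Fs.
\end{equation*}
It has mean zero and is even in each $y_i$.
It changes sign if we reflect $s$ and exchange $y_{2i-1}$ with $y_{2i}$ for all $i$.
Thus, it suffices to study one neuron, with pre-activation $b+\omega s-y_i$ for an even $i$.
Its outer weight is positive.

Let $\pi(s) = s^3 - s\,\E[s^4]/\E[s^2]$.
Given $(a_1,a_3,b)$ with $a_3 < 0$ and $b$ near $b^*$, define $\omega > 0$ and $F$ by
\begin{equation*}
	\tfrac{1}{3}k\omega^6G'''(b)\E[\pi^2] = a_3, \qquad \omega\E[\bar{r}s] = a_1.
\end{equation*}
As $k \to \infty$, Taylor's formula gives $F = 2k\omega(G'(b)+o(1)) \neq 0$ and $\bar{r} = \frac{1}{3}k\omega^3G'''(b)\pi + O(1/\omega)$, locally uniformly in $(a_1,a_3,b)$.
Hence, $\omega^3\E[\bar{r}s^3] \to a_3$.
Since $\bar{r}$ is odd and $O(\omega^{-3})$, it follows that
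\begin{equation*}
	\E[\bar{r}\,G(b'+\xi\omega s)] \to \Psi(b',\xi) = a_1\xi G'(b') + \tfrac{1}{6}a_3\xi^3G'''(b'),
\end{equation*}
together with the first and second derivatives in $(b',\xi)$.
As in the proof of Lemma \ref{lem_critical}, evenness and homogeneity reduce Definition \ref{def_trap}.(ii) to the vanishing of
\begin{equation*}
	\E[r\,\phi(b'+\xi\omega s,y_i)] = \E[\bar{r}\,G(b'+\xi\omega s)] + \E[g(b+\omega s,y_i)\,g(b'+\xi\omega s,y_i)]
\end{equation*}
and its two first derivatives at $(b',\xi) = (b,1)$.
These three functions of $(a_1,a_3,b)$ converge locally uniformly to
\begin{equation*}
	a_1G' + \tfrac{1}{6}a_3G''' + D, \qquad a_1G'' + \tfrac{1}{6}a_3G^{(4)} + \tfrac{1}{2}D', \qquad a_1G' + \tfrac{1}{2}a_3G''',
\end{equation*}
evaluated at $b$.
The first and third vanish if and only if $a_1 = -3D/(2G')$ and $a_3 = 3D/G''' < 0$.
With these values, the second equals $DZ/2$.
By \eqref{eq_sharp}, we have found a zero with $b = b^*$ and invertible Jacobian.
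Lemma \ref{lem_zero} yields exact solutions for large $k$ that converge to it.

\emph{Step 3: Curvature.}
With $t = b+\omega s$, the form in \eqref{eq_hessian} is $\Form(\ell) = \kappa\E_s[q(t)\E[r\ell^2 \mid s,\, y_i = t]]$.
We use the basis $1$, $\omega s$, and $y_l$ for $l \neq i$, in which each $y_l$ decouples by evenness.
As $k \to \infty$, the block of $1$ and $\omega s$ converges to
\begin{equation*}
	\nabla^2\Psi(b^*,1) + \begin{pmatrix} \kappa q(b^*)g(b^*,b^*) & 0 \\ 0 & 0 \end{pmatrix}
	= \begin{pmatrix} \frac{1}{2}D(b^*)\,q'''(b^*)/q'(b^*) + O(1) & O(1) \\ O(1) & 3D(b^*) \end{pmatrix}.
\end{equation*}
Moreover, $\E[ry_l^2 \mid s,y_i]$ differs from $\E[y_l^2]\,\E[r \mid s,y_i]$ by at most $T^3$, so $\Form(y_l) = \E[y_l^2]\,\Form(1) + O(1)$.
The terms $O(1)$ in this step are bounded independently of $\epsilon$, $k$, and $l$.
By \eqref{eq_sharp}, the form is positive definite if we first take $\epsilon$ small and then $k$ large.
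Definition \ref{def_trap}.(i) holds since $b \in (0,T)$.
Dividing the output by $F$ gives a trap for the target $s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_generic}]
The densities from Proposition \ref{prop_dense} admit a trap in some dimension $d$, and so do the uniform densities by Lemma \ref{lem_curvature}.
The $W_2$-distance of two $d$-fold product measures is at most $\sqrt{d}$ times that of their factors.
Hence, Theorem \ref{thm_trap}.(ii) with $\epsilon = \Loss(\theta)/2$ provides an open neighborhood of each of these densities in which local minima with positive loss exist at all large widths.
Let $\mathcal{O}$ be the union of these neighborhoods.
\end{proof}


\section{Proof of the stability theorem}
\label{sec_proof}

The residual of a trap plays the role of a non-degenerate dual certificate as used in sparse deconvolution; \cite{DuvPey2015}.
The passage from quadratic growth to convergence of gradient descent is well known; see, e.g., \cite{RebBou2025}.
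We include the short argument.

\subsection{Regularity}

\begin{proof}[Proof of Lemma \ref{lem_regularity}]
Let $\Gamma(u,\theta) = \E[\sigma'(u \cdot \hat{x})\,r_\theta\,\hat{x}]$.
Hyperplanes are null sets, so dominated convergence gives $\nabla R_\theta(u) = \Gamma(u,\theta)$ and, if all neurons are type-2-active,
\begin{equation*}
	\nabla_{u_j}\Loss = 2v_j\Gamma(u_j,\theta), \qquad \partial_{v_j}\Loss = 2u_j \cdot \Gamma(u_j,\theta), \qquad \partial_c\Loss = 2\E[r_\theta].
\end{equation*}
For the same reason, $\Gamma$ and $\E[r_\theta]$ have jointly continuous derivatives in $\theta$ at such networks.
For the derivative in $u$, assume without loss of generality that $w_d > 0$.
Write $x = (x',x_d)$ and describe the hyperplane as $x_d = \varphi(u,x')$.
Then,
\begin{equation*}
	\Gamma(u,\theta) = \zeta\,\E[r_\theta\hat{x}] + \kappa\int_{\R^{d-1}}\int_{\varphi(u,x')}^\infty r_\theta\,\hat{x}\,p\,dx_d\,dx'.
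\end{equation*}
The integrand is bounded and compactly supported.
The hyperplane meets the interior of the cube, so it contains no facet.
Hence, the integrand is continuous at $(x',\varphi(u,x'))$ for almost every $x'$.
Since $\nabla_u\varphi = -\hat{x}/w_d$ and $dS = \norm{w}\,dx'/w_d$ on the hyperplane, dominated convergence yields the second formula in \eqref{eq_hessian} and its joint continuity in $(u,\theta)$.
\end{proof}

\subsection{Attraction of gradient descent}

Let $\theta = ((u_i,v_i)_{i \leq n},c)$ be a trap and write $R = R_\theta$.
By homogeneity, we may assume $\norm{u_i} = 1$.
Below, $C$ denotes constants that may change from line to line.
Since $\E[r_\theta] = \E[r_\theta\NN_\theta] = 0$, every network $\vartheta = ((u_j',v_j')_{j \leq N},c')$ satisfies
\begin{equation}
\label{eq_key}
	\mathcal{E}(\vartheta) := \Loss(\vartheta) - \Loss(\theta) = \norm{\NN_\vartheta-\NN_\theta}_\mu^2 + 2\sum_{j=1}^N v_j'R(u_j').
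\end{equation}
By Definition \ref{def_trap} and Taylor's formula, there are disjoint closed caps $K_i$ around $u_i$ in the unit sphere that consist of type-2-active vectors and on which
\begin{equation}
\label{eq_caps}
	\operatorname{sign}(v_i)R(u) \geq C^{-1}\norm{u-u_i}^2.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm_trap}.(i)]
Obtain $\theta^*$ from $\theta$ by splitting one neuron into $N-n+1$ copies that share its outer weight equally.
For $\vartheta$ near $\theta^*$, all neurons are non-flat and type-2-active, and all terms on the right-hand side of \eqref{eq_key} are nonnegative.
Let $\mathcal{M}$ be the set of networks with realization $\NN_\theta$ on the cube.
Its points near $\theta^*$ are local minima.

Rotate each $u_j'$ onto the ray of the corresponding $u_i$.
By \eqref{eq_key} and \eqref{eq_caps}, this moves $\vartheta$ by at most $C\sqrt{\mathcal{E}(\vartheta)}$, and the new realization is within $C\sqrt{\mathcal{E}(\vartheta)}$ of $\NN_\theta$.
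As $1,\sigma_{u_1},\dots,\sigma_{u_n}$ are linearly independent, a change of the outer parameters of the same order leads into $\mathcal{M}$.
So, if $\vartheta-z$ is a nearest point of $\mathcal{M}$, then $\norm{z} \leq C\sqrt{\mathcal{E}(\vartheta)}$.
Taylor's formula at the critical point $\vartheta-z$ gives
\begin{equation*}
	\nabla\Loss(\vartheta) \cdot z = 2\mathcal{E}(\vartheta) + o(\norm{z}^2) \geq \mathcal{E}(\vartheta).
\end{equation*}
Thus, there are $C_0,\rho > 0$ such that all of the above and $\sqrt{\mathcal{E}} \leq C_0\norm{\nabla\Loss}$ hold on the closed ball of radius $2\rho$ around $\theta^*$.

Choose $\gamma_0$ such that $\gamma_0\norm{\nabla^2\Loss} \leq 1$ and $\gamma_0\norm{\nabla\Loss} \leq \rho$ on this ball.
If $\norm{\vartheta-\theta^*} < \rho$ and $\gamma \leq \gamma_0$, then $\vartheta^+ = \vartheta-\gamma\nabla\Loss(\vartheta)$ satisfies $\mathcal{E}(\vartheta^+) \leq \mathcal{E}(\vartheta) - \frac{\gamma}{2}\norm{\nabla\Loss(\vartheta)}^2$.
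It follows that
\begin{equation*}
	\norm{\vartheta^+-\vartheta} \leq 4C_0\big(\sqrt{\mathcal{E}(\vartheta)} - \sqrt{\mathcal{E}(\vartheta^+)}\big).
\end{equation*}
Hence, the open neighborhood $U$ of $\theta^*$ given by $\norm{\vartheta-\theta^*} + 4C_0\sqrt{\mathcal{E}(\vartheta)} < \rho$ is forward-invariant, and all trajectories in $U$ have finite length.
Their limits are critical points, so they satisfy $\mathcal{E} = 0$ and lie in $\mathcal{M}$ by \eqref{eq_key}.
\end{proof}

\subsection{Perturbation of the distribution and the target}

\begin{proof}[Proof of Theorem \ref{thm_trap}.(ii)]
In this proof, constants do not depend on $N$ or $\delta \leq 1$.
Let $\mathcal{A}_N$ be the closed set of networks with $N$ neurons in which each neuron satisfies $u_j' \in K_i$ and $v_iv_j' \geq 0$ for some $i$.
It contains $\theta^*$.
Write $|\vartheta| = |c'| + \sum_j|v_j'|$.
If all $u_j'$ are centers of their caps, then linear independence gives $|\vartheta| \leq C\norm{\NN_\vartheta}_\mu$.
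After shrinking the caps, this bound holds on all of $\mathcal{A}_N$ by the triangle inequality.

Every $L$-Lipschitz function $\psi$ satisfies $|\norm{\psi}_\mu - \norm{\psi}_{\tilde{\mu}}| \leq L\,W_2(\mu,\tilde{\mu})$.
Therefore,
\begin{equation*}
	\big|\tilde{\Loss}(\vartheta)^{1/2} - \Loss(\vartheta)^{1/2}\big| \leq C\delta(1+|\vartheta|) \qquad \text{for all } \vartheta \in \mathcal{A}_N.
\end{equation*}
For small $\delta$, it follows that $\tilde{\Loss}$ attains its minimum over $\mathcal{A}_N$ at some $\vartheta$ with $|\vartheta| \leq C$.
Comparison with $\theta^*$ gives $0 \leq \mathcal{E}(\vartheta) \leq C\delta$.
So, $|\tilde{\Loss}(\vartheta)-\Loss(\theta)| \leq C\delta$ and, by \eqref{eq_key}, $\norm{\NN_\vartheta-\NN_\theta}_\mu \leq C\sqrt{\delta}$.
In particular, $\vartheta$ has a non-flat neuron.
Removing all flat neurons and splitting a non-flat one produces another minimizer in $\mathcal{A}_N$, so we may assume that no neuron is flat.

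Let $\tilde{R}(u) = \int(\NN_\vartheta-\tilde{\target})\sigma_u\,d\tilde{\mu}$.
The preceding estimates and polarization show that $|\tilde{R}-R| \leq C\sqrt{\delta}$ on the unit sphere.
By \eqref{eq_caps}, $\tilde{R}$ has no zero on the boundary of any cap if $\delta$ is small.
On the other hand, minimality in $v_j' \neq 0$ gives $\tilde{R}(u_j') = 0$.
Thus, every $u_j'$ lies in the interior of its cap.
Every network near $\vartheta$ can then be rescaled into $\mathcal{A}_N$ without changing its realization, so $\vartheta$ is a local minimum of $\tilde{\Loss}$.
Finally, $\norm{(\pm u \cdot \hat{x})_+}_\mu$ is bounded away from zero on the caps.
For small $\delta$, the same holds for $\tilde{\mu}$, so all neurons of $\vartheta$ are type-2-active.
\end{proof}


\end{document}
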